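# On the cost of randomizing ties in the Metropolis algorithm with fixed-order updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Metropolis algorithm with fixed-order updates of binary variables can fail to converge if some flips leave the probability unchanged. Brügge, Fischer and Igel restore convergence by accepting these flips with probability 1/2, and they recommend this rule as the default. We determine how much it can cost. We construct a Boltzmann machine with $n$ units on which the standard algorithm mixes in five sweeps, while the modified algorithm needs $2^{\Omega(n)}$. So does every other acceptance function that guarantees convergence. For an arbitrary distribution $p$, we prove that if the standard algorithm mixes in $t$ sweeps, the modified one mixes in $O(nt^2\log(1/p_{\min}))$. Examples attain this bound in all three parameters at once, up to a polylogarithmic factor. A quadratic slowdown already occurs for an Ising chain with uniform coupling and no external field.

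## 1 Introduction

Ising models and Boltzmann machines are commonly sampled by sweeping through the variables in a fixed order and applying a Metropolis update to each. A flip between two equally probable states, which we call a *tie*, is then always accepted. These forced flips can trap the chain in a cycle.

Brügge et al. (2021), extending their work on restricted Boltzmann machines (Brügge et al., 2013), proved that deciding ties by a fair coin makes the chain ergodic for every distribution with full support. On $3\times3$ Ising models they found the modified operator about as fast as the standard one whenever both converge. This suggests a stronger theorem, in which ergodicity is gained with little loss of speed.

We show that no acceptance function satisfies such a theorem. The forced flips that endanger ergodicity can also save exponential time. We then determine the largest possible loss for the modified operator, up to logarithmic factors.

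Section 2 states the results and Section 3 proves the first two. Section 4 treats an Ising model and Section 5 concludes. The extremal examples are in the appendix.

## 2 Main result

Let $p$ have full support on $\{0,1\}^n$ and smallest value $p_{\min}$. Let $f_i(x)$ be the state $x$ with variable $i$ flipped. An *acceptance function* is a map $\alpha:(0,\infty)\to[0,1]$ with $\alpha(r)=r\alpha(1/r)$. An update of variable $i$ moves from $x$ to $f_i(x)$ with probability $\alpha(p(f_i(x))/p(x))$, which preserves $p$. A *sweep* updates each variable once in a fixed order, and $T_\alpha$ denotes its transition operator. Three cases have their own symbols:

- the standard Metropolis operator $T$, with $\alpha(r)=\min(1,r)$;
- the modified operator $M$, which differs from $T$ only in $\alpha(1)=1/2$;
- the Gibbs sampler $G$, with $\alpha(r)=r/(1+r)$.

We count the mixing time in sweeps:
$$\tau(P)=\min\{t:\ \max_x\|P^t(x,\cdot)-p\|_{\rm TV}\le 1/4\}.$$

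If variables are chosen at random, the comparison is simple. Metropolis updates are optimal in the sense of Peskun (1973), and the modification at most halves each flip probability, and hence the Dirichlet form. Peskun's theorem does not cover fixed orders, although Neal (2024) finds empirically that avoiding self-transitions usually helps there too.

Previous theory mainly compares update orders. Roberts and Rosenthal (2015) and He et al. (2016) give polynomial separations between scans of the Gibbs sampler, and Gaitonde and Mossel (2024) prove general comparison bounds. Kwon et al. (2026) and Kwon (2026) treat other local updates, assuming that each has operator-norm distance less than one from the Gibbs update. For standard Metropolis updates, this assumption fails precisely when there is a tie. To our knowledge, the cost of the modification has not been quantified before.

If $\alpha(1)\in\{0,1\}$, then $T_\alpha$ is deterministic for uniform $p$. Every acceptance function that guarantees ergodicity therefore has $0<\alpha(1)<1$, and the following theorem applies to it.

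**Theorem 1.** *For every $m\ge1$ there is a Boltzmann machine with $n=5m+3$ units, whose weights and biases are integers of $O(n\log n)$ bits, with the following properties.*

*(a) In the order $1,\dots,n$ we have $\tau(T)\le5$.*

*(b) For every acceptance function with $\rho=\max\{\alpha(1),1-\alpha(1)\}<1$ and every fixed order,*
$$\tau(T_\alpha)\ge\frac{\rho^{-m}}{2m}.$$
*In particular, $\tau(M)$ and $\tau(G)$ are at least $2^m/(2m)$.*

One might instead reject ties with a small probability $\varepsilon\le1/2$. For the resulting operator $M_\varepsilon$, part (b) gives the lower bound $e^{\varepsilon m}/(2m)$. The order $\varepsilon n$ of this exponent is optimal. Indeed, if $\tau(T)\le5$, any two rows of $T^5$ share mass $1/2$. Since $M_\varepsilon^5\ge(1-\varepsilon)^{5n}T^5$ entrywise, it follows that $\tau(M_\varepsilon)=O((1-\varepsilon)^{-5n})$.

The machine has very large weights, and the next theorem shows that an exponential separation requires them. A *layer* is a group of consecutively updated variables that are conditionally independent given all the others. Every sweep splits into $n$ layers. A chessboard sweep of a bipartite Ising model splits into two.

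**Theorem 2.** *If the sweep splits into $\chi$ layers, then for $P\in\{M,G\}$, with the same order as $T$,*
$$\tau(P)\le272\,\chi\,\tau(T)^2\log(4/p_{\min}).$$

For $\chi=n$, the three factors are needed simultaneously.

**Theorem 3.** *There is a constant $C$ with the following property. Let $n,t,R\ge2$ be integers and $\lambda=\lceil\log_2(ntR)\rceil$. If $n,t\ge C\lambda$ and $R\ge Cn\lambda$, then some $p$ on $\{0,1\}^n$ satisfies, in the order $1,\dots,n$,*
$$\log(1/p_{\min})\le R,\qquad \tau(T)\le t,\qquad \min\{\tau(M),\tau(G)\}\ge\frac{n\,t^2R}{C\lambda^4}.$$

The condition on $R$ is mild, because $\log(1/p_{\min})\ge n\log2$ always holds.

Several ingredients have precedents. Symmetric networks with exponentially long descents go back to Goles and Olivos (1981) and Haken and Luby (1988). Schäffer and Yannakakis (1991) showed that all descents from a given state can be that long. Our counter follows the recursive doubling idea of this literature. Jansen and Wegener (2001) showed that the treatment of ties can be decisive in evolutionary optimization. The quadratic gain of directed over diffusive motion is familiar from lifted chains (Chen et al., 1999; Diaconis et al., 2000). The proof of Theorem 2 sums losses of squared norm along a sweep, as Gaitonde and Mossel (2024) do.

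## 3 Proof of main result

The machine in Theorem 1 contains a counter that takes exponential time to finish. While it runs, the counter repeatedly resets $m$ *gate* units to zero and then releases them into a tie. If all gates equal one, a shortcut to the ground state opens. The standard operator flips all released gates in the same sweep, whereas independent coins almost never do.

We first reduce the problem to chains that never raise the energy. We then construct the machine, analyze the two kinds of operator, and finally prove the upper bound.

**Basic lemma.** Let $p\propto e^{-\beta E}$ for an integer-valued energy $E$. The *cold version* of $T_\alpha$ rejects all flips that increase $E$ and otherwise agrees with $T_\alpha$.

**Lemma 1.** *Started from the same state, $T_\alpha$ and its cold version can be coupled to agree for $t$ sweeps with probability at least $1-nte^{-\beta}$. The same holds for $G$ and the cold version of $M$.*

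*Proof.* We have $\alpha(r)=r\alpha(1/r)\le r$, so an uphill flip is accepted with probability at most $e^{-\beta}$. The Gibbs sampler also rejects a downhill flip with probability at most $e^{-\beta}$, and it treats ties as $M$ does. Sum over the $nt$ updates. ∎

**Construction of the machine.** The units, in their update order, are:

- a clock $c$;
- stages $1,\dots,m$, each consisting of four units;
- a unit $y$;
- gates $g_1,\dots,g_m$;
- a unit $z$.

Let $V_k$ consist of the clock and stages $1,\dots,k$. It has $N_k=4k+1$ units, of which $S_k$ equal one. We call $V_k$ *empty* if $S_k=0$ and *full* if $S_k=N_k$. Write $|g|=\sum_jg_j$.

For stage $k$, with units $u_1,\dots,u_4$, abbreviate $S=S_{k-1}$ and $N=N_{k-1}$. Put
$$\gamma_1=2(N-S)-1,\quad\gamma_2=-4(N-S)-1,\quad\gamma_3=2S-1,\quad\gamma_4=-4S-1,$$
$$F_k=\sum_{i=1}^4\gamma_iu_i+(4N+2)\sum_{i=1}^3(4-i)(1-u_i)u_{i+1}.$$
The remaining terms are
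$$\begin{aligned}
F_0&=(1-c)(1+|g|),\\
F_{m+1}&=y\,\big[(m+2)(N_m-S_m)-|g|-1\big],\\
F_{m+2}&=z\,\big[(N_m+3)(m-|g|)-S_m-y-1\big].
\end{aligned}$$
Let $W_0=1$, and let $W_k$ be one plus the range (maximum minus minimum) of $\sum_{j<k}W_jF_j$. Define
$$E=\sum_{k=0}^{m+2}W_kF_k,\qquad\beta=2n.$$

The energy is quadratic, so $p$ is a Boltzmann machine. Each $F_k$ has coefficients and range $O(m^2)$, which gives the stated bit length. By the choice of the $W_k$, the sign of an energy change is decided by the highest-indexed term that changes.

Stage $k$ is *active* if the coefficient $-2u_1+4u_2+2u_3-4u_4$ of $S_{k-1}$ in $F_k$ is nonzero. It is in *phase* $j$ if its first $j$ units equal one and the others equal zero. In phases $0,1,2,3,4$ the coefficient is $0,-2,2,4,0$, respectively.

A unit *prefers* a value if that value has strictly lower energy when all other units are fixed. A cold chain never moves a unit away from its preferred value. The cold version of $T$ always assigns the preferred value and flips on every tie.

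**Lemma 2.** *The following statements hold, where (iii)–(v) assume $y=z=0$.*

*(i) The unit $z$ prefers one if $|g|=m$, and zero otherwise. If $z=1$, all other units prefer one.*

*(ii) Let $z=0$. Then $y$ prefers one if $V_m$ is full, and zero otherwise. If $y=1$, the gates and the units of $V_m$ prefer one.*

*(iii) The gates prefer zero if $c=0$ and are tied if $c=1$.*

*(iv) If $k$ is the highest active stage, all units of $V_{k-1}$ prefer the same value. This value is one if stage $k$ is in phase 1, and zero if it is in phase 2 or 3. If no stage is active, $c$ prefers one.*

*(v) Suppose that no stage above $k$ is active, and set $u_0=1$ and $u_5=0$. Unit $u_i$ of stage $k$ prefers zero if $u_{i-1}=0$, and it prefers one if $u_{i-1}=u_{i+1}=1$. In the remaining case, $u_2$ and $u_4$ prefer one, $u_1$ prefers one exactly when $V_{k-1}$ is full, and $u_3$ prefers one exactly when $V_{k-1}$ is empty. None of these units is tied.*

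*Proof.* Statements (i)–(iv) are read off from the highest term that a flip changes. In (v) this term is $F_k$, and switching $u_i$ on changes it by
$$\gamma_i+(4N+2)\big[(5-i)(1-u_{i-1})-(4-i)u_{i+1}\big].$$
In the three cases the bracket is at least $1$, at most $-1$, and $0$, respectively. The claim follows because $\gamma_i$ is odd and $|\gamma_i|\le4N+1$. ∎

**The standard operator takes the shortcut.** Write $\mathbf 1$ for the state in which all units equal one.

**Lemma 3.** *From every initial state, the cold version of $T$ is at $\mathbf 1$ after five sweeps.*

*Proof.* By (i) and (ii), a sweep that begins with $y=1$ or $z=1$ ends at $\mathbf 1$, and the chain stays there. Suppose, for a contradiction, that each of the first five sweeps begins with $y=z=0$. Then $y=z=0$ throughout the first four.

Consider the updates of a stage in the first sweep. If a higher stage is active, its four units receive the same value by (iv). Otherwise, by (v), a unit becomes zero whenever its predecessor is zero. Hence every stage is in one of the five phases after this sweep.

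By (iv) and (v), each of the next three sweeps has one of the following forms, according to its initial state.

- **(A)** The highest active stage $k$ is in phase 2 or 3. Then $V_{k-1}$ is emptied and stage $k$ advances to phase 4.
- **(B)** The highest active stage $k$ is in phase 1. Then $V_{k-1}$ is filled and stage $k$ advances to phase 2.
- **(C)** No stage is active. Then $c$ is set to one, and the lowest stage $k$ in phase 0 advances to phase 2. Such a stage exists, since otherwise $y$ would be switched on.

In each case the stages above $k$ do not change. Those in phase 4 are stable, and those in phase 0 have a zero unit below them.

Thus (B) and (C) are followed by (A), and (A) is followed by (C). Sweep 2 or sweep 3 therefore has form (A). It sets $c=0$, and by (iii) it sets all gates to zero. The next sweep sets $c=1$, so every gate is tied and flips to one. Then $z$ is switched on by the end of sweep 4, a contradiction. ∎

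**The counter is slow in every order.**

**Lemma 4.** *Let $0\le k\le m$. Consider a sequence of flips, none of them uphill, during which $y=z=0$ and no stage above $k$ is active. If it takes $V_k$ from empty to full, it switches $c$ on at least $2^k$ times.*

*Proof.* The case $k=0$ is immediate, so let $k\ge1$. By (v), stage $k$ is always in some phase, moves only between consecutive phases, and cannot leave phase 4.

It first leaves phase 0 at a time when $V_{k-1}$ is full. Until then it is inactive, so by induction $c$ has been switched on at least $2^{k-1}$ times.

The stage can enter phase 3 only when $V_{k-1}$ is empty. By (iv), $V_{k-1}$ stays empty during that phase. It is therefore empty when the stage enters phase 4 and becomes inactive for good. Filling it again switches $c$ on at least $2^{k-1}$ more times. ∎

*Proof of Theorem 1.* Every flip from $\mathbf 1$ is uphill by (i). Together with Lemma 3, this shows that $\mathbf 1$ is the unique minimizer of $E$. Hence
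$$p(\mathbf 1)\ge1-2^ne^{-2n}>0.99.$$
By Lemmas 1 and 3, the distance from $p$ after five standard sweeps is at most $0.01+5ne^{-2n}<1/4$. This proves (a).

For (b), put $D=\lfloor\rho^{-m}/(2m)\rfloor$. Since $\rho\ge1/2$, we have $D<2^m$. Run the cold version of $T_\alpha$ from the zero state for $D$ sweeps, stopping if $y$ or $z$ is switched on. The clock is updated once per sweep, so Lemma 4 and (ii) rule out stopping through $y$. Stopping through $z$ requires $|g|=m$.

Call a gate update *free* if $c=1$ at that moment. Given the past, a free update produces the value one with probability at most $\rho$. No other update can switch a gate on.

Between consecutive updates of $c$, every gate is updated once, always in the same order. Before the first update of $c$, no update is free. The free updates therefore visit the gates cyclically, and $|g|=m$ implies that the last $m$ free updates all produced one. There are at most $mD$ free updates, so the probability of such a run is at most $mD\rho^m\le1/2$.

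By Lemma 1, the actual chain is at $\mathbf 1$ after $D$ sweeps with probability at most $1/2+nDe^{-2n}<0.51$. Its distance from $p$ exceeds $1/4$. Since this distance is nonincreasing in time, $\tau(T_\alpha)\ge D+1$. ∎

**Comparison of the two operators.** Operators now act on functions, and $\|\cdot\|$ is the norm of $L^2(p)$. Every transition operator that preserves $p$ is a contraction in this norm.

**Lemma 5.** *Let $A$ update one layer by the standard rule, and let $B$ update it by the modified rule or the Gibbs rule. Then every function $\phi$ satisfies*
$$\|(A-B)\phi\|^2\le\|\phi\|^2-\|B\phi\|^2.$$

*Proof.* Fix the variables outside the layer. The conditional distribution is a product, and both operators are tensor products of two-state kernels.

For one variable, let $r\le1$ be the ratio of its smaller to its larger probability. Each kernel fixes the constants. On functions of mean zero, the standard kernel has eigenvalue $-r$. The modified kernel has eigenvalue $-r$ if $r<1$ and $0$ if $r=1$. The Gibbs kernel has eigenvalue $0$.

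Thus $A$ and $B$ have a common orthogonal eigenbasis, in which their respective eigenvalues $\nu$ and $\mu$ satisfy $\mu\in\{\nu,0\}$. In both cases $(\nu-\mu)^2\le1-\mu^2$. ∎

*Proof of Theorem 2.* We may assume that $\tau(T)$ is finite. Put $k=4\tau(T)$ and $\Delta(x,x')=T^k(x,x')-p(x')$. After $j$ mixing times the total variation distance is at most $2^{-j}$ (Levin and Peres, 2017, Section 4.5). This and stationarity give
$$\sum_{x'}|\Delta(x,x')|\le\tfrac18,\qquad\sum_xp(x)|\Delta(x,x')|\le2p(x').$$
If $\phi$ has mean zero and norm one, Cauchy–Schwarz yields
$$\|T^k\phi\|^2\le\tfrac18\sum_{x,x'}p(x)|\Delta(x,x')|\,\phi(x')^2\le\tfrac14.$$

Write $T^k=A_L\cdots A_1$ and $P^k=B_L\cdots B_1$ as products of $L=\chi k$ corresponding layer updates. Put $\phi_0=\phi$ and $\phi_j=B_j\phi_{j-1}$. Then
$$P^k\phi-T^k\phi=\sum_{j=1}^LA_L\cdots A_{j+1}(B_j-A_j)\phi_{j-1}.$$
By Lemma 5 and Cauchy–Schwarz, $\sigma=\|P^k\phi\|$ satisfies
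$$\sigma\le\tfrac12+\sum_{j=1}^L\sqrt{\|\phi_{j-1}\|^2-\|\phi_j\|^2}\le\tfrac12+\sqrt{L(1-\sigma^2)}.$$
So either $\sigma\le3/4$ or $1-\sigma^2\ge1/(16L)$. In both cases
$$\|P^k\phi\|\le e^{-1/(32L)}.\tag{1}$$

Centered indicator functions have norm at most $1/2$. Applying (1) to them $j$ times gives
$$\|P^{jk}(x,\cdot)-p\|_{\rm TV}\le\tfrac12\,p_{\min}^{-1/2}e^{-j/(32L)}.$$
This is at most $1/4$ for $j=\lceil16L\log(4/p_{\min})\rceil$. Hence $\tau(P)\le17\chi k^2\log(4/p_{\min})$, as claimed. ∎

Inequality (1) also shows that $M$ has spectral gap $\Omega(1/n)$ on the machine of Theorem 1. The exponential delay is a burn-in effect, which the spectral gap does not detect.

## 4 An Ising model

The experiments of Brügge et al. (2021) use ferromagnets with uniform coupling and no external field. This class already contains a quadratic separation. Consider the chain with free ends,
$$p(x)\propto\exp\Big(J\sum_{i=1}^{n-1}x_ix_{i+1}\Big),\qquad x\in\{-1,+1\}^n,\qquad J=\tfrac12\log n,$$
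whose correlation length is of the order of its size.

**Proposition 1.** *For $n\ge3$ and every fixed order, $\tau(T)=O(n)$ and $\tau(M)\ge n(n-1)/16$.*

*Proof.* A *wall* is a bond joining unequal spins. Mark updates independently, with probability $1/n$ at the two ends and $1/n^2$ elsewhere. We can realize $T$ by flipping a spin exactly when it touches a wall or its update is marked.

Without marks, a wall crosses whichever of its two spins is updated first. The next spin in that direction is updated before the crossed spin is updated again. The wall therefore keeps its direction and advances at least one bond per sweep, until it leaves the chain or annihilates with another wall. After $n$ unmarked sweeps, all spins agree.

Consider two events concerning the first $3n$ sweeps. In the first, there are no marks. In the second, the only mark is at spin 1, during sweeps $n+1,\dots,2n$. The first has probability
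$$(1-1/n)^{6n}(1-1/n^2)^{3n(n-2)}\ge4^{-9},$$
and the second is $n/(n-1)$ times as likely. In the second event, one new wall crosses the whole chain and reverses every spin. The two events thus end in opposite constant states. Every row of $T^{3n}$ gives mass at least $4^{-9}$ to the all-plus state, so $\tau(T)=O(n)$.

Now start $M$ in the all-plus state, and let $q_i$ be the current probability that $x_i=-1$. An update of an interior spin gives
$$q_i'\le\tfrac12(q_{i-1}+q_{i+1})+n^{-2}.$$
At the ends, $q_1'\le q_2+1/n$ and $q_n'\le q_{n-1}+1/n$.

Assign each bond to the endpoint whose next update comes later, and let $Z$ count the bonds assigned to a minus spin. Updating spin $i$ transfers its bonds from its neighbors to $i$. By the inequalities above, $\mathbb EZ$ grows by at most $2/n+2(n-2)/n^2\le4/n$ per sweep.

At the end of each sweep, $Z$ is the same function of the state. It takes values in $[0,n-1]$ and has mean $(n-1)/2$ under $p$. The distance from $p$ after $t$ sweeps is therefore at least $\frac12-\frac{4t}{n(n-1)}$, which gives the lower bound. ∎

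## 5 Conclusions

No acceptance function can both guarantee convergence of fixed-order sweeps and stay within a polynomial factor of the standard algorithm on all Boltzmann machines. For the modified operator, the worst-case mixing time is $n\,\tau(T)^2\log(1/p_{\min})$ up to a polylogarithmic factor. We do not know whether that factor can be removed, or whether pairwise models attain the bound in all three parameters.

The loss can be avoided by changing the operator over time. Run $2^j$ standard sweeps followed by $2^j$ modified sweeps, for $j=0,1,2,\dots$. The distance from $p$ never increases, so it is at most $1/4$ after $8\min\{\tau(T),\tau(M)\}$ sweeps. It tends to zero by the theorem of Brügge et al. (2021).

## A Examples where the upper bound is nearly attained

We prove Theorem 3 by replacing the counter with a staircase of long plateaus. The standard chain crosses a plateau by directed motion and soon takes a shortcut. The modified chain has to diffuse across one plateau after another.

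**Parameters.** Put
$$a=2\lambda+4,\qquad s=\lfloor(n-2)/a\rfloor-1,\qquad m=n-2-sa,$$
$$b=\lfloor(t-3)/4\rfloor,\qquad\ell=sb,\qquad K=\lfloor R/(80\lambda^2)\rfloor.$$
For large $C$ we have $\lambda\ge8$, $s\ge1$, $K\ge1$, $b\ge a$ and $a\le m<2a$.

We need a long induced path in the cube, as in Kautz (1958). Given an induced path, add two coordinates. Traverse the path with suffix $00$, pass through its last vertex with suffix $01$, and traverse it backwards with suffix $11$. The new path is induced and more than twice as long. Hence $\{0,1\}^a$ contains an induced path with at least $2^{a/2}\ge K\ell+1$ edges. Choose an induced path $w_{-1},w_0,\dots,w_{K\ell}$, and let *edge $j$* join $w_{j-1}$ to $w_j$.

**The distribution.** The variables, in order, are $s$ blocks $x^1,\dots,x^s\in\{0,1\}^a$, gates $g\in\{0,1\}^m$, and two bits $z=z_1z_2$. The *position* is the coordinatewise parity $w=x^1\oplus\dots\oplus x^s$. One sweep thus runs through the coordinates of $w$ cyclically $s$ times.

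For $0\le j\le K\ell$, position $w_j$ has *level* $k=\lfloor j/\ell\rfloor$, and we put
$$h(x,g)=(m+1)(K-k)+\begin{cases}|g|&k\text{ even},\\0&k\text{ odd}.\end{cases}$$
At all other positions, including $w_{-1}$, let $h$ take the strictly larger value $H=(m+1)(K+1)$.

Call $(x,g)$ an *exit* if $|g|=m$ or $w\notin\{w_0,\dots,w_{K\ell-1}\}$. Take $\beta=4\lambda$ and
$$E(x,g,z)=\begin{cases}
h(x,g)&z=00,\\
-1&z=10\text{ and }(x,g)\text{ is an exit},\\
-3-|x|-|g|&z=11,\\
H+1&\text{otherwise},
\end{cases}$$
where $|x|$ counts the ones in all blocks.

The energy of any state exceeds $E(\mathbf 1)=-n-1$ by at least its number of zeros. Therefore $p(\mathbf 1)\ge(1+e^{-\beta})^{-n}>0.99$. Since $H\le10\lambda K$, we also have, for large $C$,
$$\log(1/p_{\min})\le\beta(H+n+2)+1\le R/2+4\lambda(n+2)+1\le R.$$

**The cold chains.** In the cold versions of $T$ and $M$, the last two updates of a sweep act as follows. If $z_2=1$ or $(x,g)$ is an exit, they produce $z=11$. Otherwise they produce $z=00$. Once $z=11$, the next sweep reaches the absorbing state $\mathbf 1$.

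Suppose now that $z=00$ and $w=w_j$ with $0\le j<K\ell$. The path is induced, so only edges $j$ and $j+1$ can be crossed. They use different coordinates. Let $Y\in\{j,j+1\}$ be the edge proposed next, and call that proposal a *step*.

After a step, the position is an endpoint of edge $Y$. The other edge at that endpoint is proposed before edge $Y$ is proposed again. This gives the following rules.

- If $\ell$ divides $Y$, then $w_Y$ has lower energy than $w_{Y-1}$, so $Y$ increases by one.
- Otherwise the step is a tie. Under $T$ the edge is crossed, so $Y$ moves by one and keeps its direction. Under $M$ it moves by $\pm1$ with equal probabilities.

On reaching $w_{K\ell}$, the position stays there and the sweep ends with $z=11$. Until then, each block contains between $1$ and $a$ steps, so each sweep contains between $s$ and $sa$.

**The standard operator.** By these rules the level never decreases, and it increases at least once in every $2\ell$ steps. Successive increases are at least $\ell\ge sa$ steps apart, so there is at most one per sweep.

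Suppose that the first $4b+2$ sweeps all end with $z=00$. Sweeps $3,\dots,4b+2$ contain at least $4\ell$ steps, so one of them raises the level from even to odd. The preceding sweep has set all gates to zero. Now all gates are tied and flip to one. This is an exit, a contradiction.

From every initial state, the cold chain is therefore at $\mathbf 1$ after $4b+3\le t$ sweeps. Since $nte^{-\beta}<0.01$, Lemma 1 gives $\tau(T)\le t$.

**The modified operator.** Start at $w=w_0$, $g=0$, $z=00$, and run the cold chain for
$$D=\Big\lfloor\frac{K\ell^2}{10sa}\Big\rfloor\le Rnt^2\le2^{2\lambda}$$
sweeps, stopping if $Y=K\ell$ or $z\ne00$.

For $0\le d<\ell$, define $\psi(k\ell+d)=k\ell^2+d^2$. Each step increases $\psi(Y)$ by exactly one in conditional expectation. Initially $\psi(Y)\le1$, and there are at most $saD$ steps. By optional stopping and Markov's inequality, $Y$ reaches $K\ell$ with probability at most
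$$\frac{1+saD}{K\ell^2}\le\frac15.$$

The only other exit is $|g|=m$. Each sweep either sets the gates to zero or resamples them uniformly. This exit therefore has probability at most $D2^{-m}\le1/16$.

Finally, $nDe^{-\beta}\le2^{3\lambda}e^{-4\lambda}<0.01$. By Lemma 1, both $M$ and $G$ are at $\mathbf 1$ after $D$ sweeps with probability less than $0.3$. Their mixing times are thus at least
$$D+1\ge\frac{Ksb^2}{10a}=\Omega\Big(\frac{n\,t^2R}{\lambda^4}\Big).$$
This proves Theorem 3. ∎
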